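\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\tree}{\mathcal{T}}
\newcommand{\items}{\mathcal{G}}
\newcommand{\children}{\mathcal{C}}
\newcommand{\leaves}{\mathcal{L}}
\newcommand{\ag}{\overline{v}}

\begin{document}
\title{Multilevel EF1 without Estimates\\ under Equal Sibling Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Multilevel EF1 without Estimates under Equal Sibling Weights}
\institute{}
\maketitle

\begin{abstract}
In multilevel fair allocation, indivisible goods travel down a tree, and each node divides what it receives among its children. Existing envy-based notions compare the utility that a node obtains with an \emph{estimate} of what a sibling's bundle is worth. We show that estimates are unnecessary when siblings have equal weights. For monotone valuations at the leaves and monotone aggregation at the internal nodes, we give a mechanism under which no node would gain by receiving a sibling's bundle, less one good, and passing it down its own subtree. It runs in polynomial time and asks each leaf one value query per good, whatever the depth. We also prove that envy-freeness up to one good (EF1) remains achievable when every node values a bundle by the \emph{best fair} allocation of it. For utilitarian nodes and subadditive leaves, this credible notion lies between the optimistic and agnostic notions of Lucet et al. In that setting, one mechanism can be EF1 for realized utilities and for agnostic estimates at once, in polynomial time if all leaves have the same share or the tree is binary. With unequal weights, no constant approximation can be guaranteed for realized utilities, even with additive leaves.
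\end{abstract}

\section{Introduction}

Resources often reach their users through intermediaries. A ministry sends equipment to regions, regions send it to hospitals, and hospitals send it to wards. Lucet, Benabbou, Beynier and Maudet \cite{LucetMRF,LucetAdd} model such a process by a rooted tree. The leaves consume the goods, each internal node cares about the welfare of its children, and fairness is required among the children of every node.

Envy is hard to define in this model. A region knows the welfare produced by its own shipment. The welfare that another region's shipment would have produced depends on how it would have been divided among the hospitals. That depends on which hospitals would have envied each other, and so on down the tree. For this reason, \cite{LucetAdd} replace the unknown welfare by an estimate: that of the worst allocation to the leaves (pessimistic), a weighted average (agnostic), or that of the best allocation (optimistic). The first two can hide a large amount of envy. The third counts allocations that fairness forbids, and it cannot always be satisfied.

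We study the comparison that these estimates stand in for: \emph{would the node actually be better off with its sibling's bundle?} There are two obstacles. First, the utility produced by a fair local rule is badly behaved. Even with additive leaves, it need be neither monotone nor subadditive. Second, the hypothetical allocations are nested, so evaluating them by direct recursion multiplies the work at every level. We overcome both obstacles when siblings have equal weights.

\medskip
\noindent\textbf{Related work.} For additive leaves and arbitrary weights, \cite{LucetAdd} show that a multilevel round robin meets the pessimistic notion, and that the agnostic one may be infeasible. Their infeasible instance has unequal sibling weights. They name richer leaf valuations and other objectives for internal nodes as directions for further work. For matroid-rank leaves, \cite{LucetMRF} combine welfare-based fairness with utilitarian optimality, so that the optimistic estimate is realized.

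For two levels, Scarlett et al.\ \cite{Scarlett} combine EF1 among all individuals with a $1/3$-approximation of the agnostic condition among groups. Deligkas et al.\ \cite{Deligkas} obtain EF1 among centers and within each center for monotone valuations, provided that a center values its own bundle by an optimal redistribution, which need not be carried out. When a center uses its realized welfare instead, it still values other bundles by optimal redistributions, and their positive results concern restricted valuations. To our knowledge, no earlier result compares realized welfare on both sides for general additive leaves, even with two levels.

Our tools build on envy-cycle elimination \cite{Lipton}, persistent data structures \cite{Driscoll}, the payments used in fair division with subsidies \cite{Halpern,Brustle}, and the champion cycles used for EFX with charity \cite{Charity,Rainbow}. The principle that an objection counts only if it is itself immune to objections is that of Ray's credible core \cite{Ray}.

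\medskip
\noindent\textbf{Contributions.} The first three results assume equal sibling weights and hold at any depth.
\begin{enumerate}
\item For monotone leaves and monotone aggregation, we give a polynomial-time mechanism that is EF1 at every node for the utilities that it realizes (Theorem~\ref{thm:mece}). It asks each leaf one query per good, as envy-cycle elimination does without a hierarchy.
\item In the same setting, EF1 can be achieved when each node values a bundle by the best fair allocation of it (Theorem~\ref{thm:cred}). This \emph{credible} value cannot be inflated by any constant factor without losing existence. This is an existence result: the credible value is NP-hard to compute.
\item For utilitarian nodes and subadditive leaves, the credible value is at least the agnostic estimate, with no loss in the depth (Theorem~\ref{thm:chain}). We also give mechanisms that are EF1 for realized utilities and agnostic estimates together. They take polynomial time if every leaf has an inverse-polynomial share, or if the tree is binary (Theorems~\ref{thm:both} and~\ref{thm:binary}).
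\item The assumption on weights cannot be dropped. Without it, no mechanism guarantees a constant approximation for realized utilities, even with five nodes and additive leaves (Theorem~\ref{thm:weights}).
\end{enumerate}

\section{Model}

\noindent\textbf{Hierarchical structure.} There is a set $\items$ of $m$ goods and a tree $\tree$ with $n$ nodes and root $1$. Node $i$ has children $\children(i)$, and $d_i=|\children(i)|$. The subtree rooted at $i$ is $\tree_i$, and $\leaves(i)$ is its set of leaves. Until Section~\ref{sec:weights}, siblings have equal weights. The \emph{share} $W(k,i)$ of a node $k$ of $\tree_i$ is the product of the numbers $1/d_j$ over the nodes $j\ne k$ on the path from $i$ to $k$.

\medskip
\noindent\textbf{Allocations.} A \emph{bundle} is a list of distinct goods. Preferences ignore the order, but an allocation rule may use it. We write $S+g$ for $S$ with a new good $g$ appended. We write $S^-$ for $S$ without its last good, with $\emptyset^-=\emptyset$. Removing a good keeps the order of the others.

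A \emph{local allocation} of $S$ among $d$ agents partitions the goods of $S$ into $d$ possibly empty bundles, called \emph{lots}, and gives one lot to each agent. A \emph{multilevel allocation} $\pi$ of $S$ in $\tree_i$ has $\pi(i)=S$ and, at each internal node $j$ of $\tree_i$, a local allocation of $\pi(j)$ among $\children(j)$. Let $\Pi_i(S)$ be the set of these allocations. All of them are complete.

\medskip
\noindent\textbf{Utility model.} Each leaf $x$ has a monotone valuation $u_x:2^{\items}\to\mathbb{R}_{\ge0}$ with $u_x(\emptyset)=0$, and $v_x(\pi)=u_x(\pi(x))$. An internal node $i$ has utility
\[
v_i(\pi)=\varphi_i\bigl(\pi(i),(v_c(\pi))_{c\in\children(i)}\bigr),
\]
where $\varphi_i$ is nondecreasing in the set of goods and in each child's utility. We call this a \emph{monotone instance}. It allows utilitarian, egalitarian and Nash objectives, which may differ between nodes, as well as a node's own preferences over goods. Algorithms access $u_x$ and $\varphi_i$ by value queries, and arithmetic operations have unit cost.

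A monotone instance is \emph{subadditive} if each $\varphi_i$ is the sum of the children's utilities and $u_x(A\cup B)\le u_x(A)+u_x(B)$ for all $x,A,B$. This includes the utility model of \cite{LucetAdd}.

\medskip
\noindent\textbf{Fairness.} All our notions have the following form.

\begin{definition}[M{[$e$]}-EF1]
Let $e=(e_j)$ give each node a function on bundles. An allocation $\pi\in\Pi_i(S)$ is \emph{M[$e$]-EF1} if, for all siblings $j,k$ in $\tree_i$, we have $v_j(\pi)\ge e_j(B)$ for some $B$ obtained from $\pi(k)$ by removing at most one good.
\end{definition}

The notions M[opt]-EF1, M[agno]-EF1 and M[pess]-EF1 of \cite{LucetAdd} use, respectively,
\[
\hat v_j(S)=\max_{\pi\in\Pi_j(S)}v_j(\pi),\quad
\ag_j(S)=\sum_{x\in\leaves(j)}W(x,j)\,u_x(S),\quad
\check v_j(S)=\min_{\pi\in\Pi_j(S)}v_j(\pi).
\]
We keep these formulas for subadditive instances. There, each $\ag_j$ is subadditive, and
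\begin{equation}\label{eq:avg}
\ag_i=\frac1{d_i}\sum_{c\in\children(i)}\ag_c
\end{equation}
for every internal node $i$. We now define two notions that need no estimate.

\begin{definition}[Realized utility]
A \emph{mechanism} gives each internal node $i$ a rule, depending only on $\tree_i$ and the preferences in it, that maps every bundle to a local allocation among $\children(i)$. Applying the rules from $i$ downwards turns $S$ into an allocation $\mu_i(S)\in\Pi_i(S)$. The \emph{realized utility} of $i$ is $r_i(S)=v_i(\mu_i(S))$. The mechanism is \emph{M[real]-EF1} if $\mu_i(S)$ is M[$r$]-EF1 for every $i$ and every $S$.
\end{definition}

Thus the same rules handle actual and hypothetical bundles, and they must be fair on both. A node might still object that some other fair division of its sibling's bundle would serve it better. The next notion admits all such objections.

\begin{definition}[Credible utility]\label{def:cred}
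The \emph{credible utility} of node $i$ is
\[
v_i^*(S)=\max\{v_i(\pi):\pi\in\Pi_i(S)\text{ is M[$v^*$]-EF1}\}.
\]
We write M[cred]-EF1 for M[$v^*$]-EF1.
\end{definition}

The constraint involves $v_j^*$ only for proper descendants $j$ of $i$, so this is a definition by induction from the leaves, where $v_x^*=u_x$. Theorem~\ref{thm:cred} shows that the set is never empty.

\begin{example}\label{ex:tight}
The root has two children, called regions, with two leaves each. In each region, one leaf values every good at $2$ and the other at $1$, additively. For $t$ goods, the pessimistic, agnostic and optimistic estimates of a region are $t$, $3t/2$ and $2t$. EF1 forces the sizes of the two leaves' bundles to differ by at most one, so the credible utility is $\lceil 3t/2\rceil$.

Let $m=2t$. Some region then has utility at most $\lceil3t/2\rceil$ while its sibling has at least $t$ goods. For any $\varepsilon>0$ and large $t$, this utility is below $(1+\varepsilon)\cdot3(t-1)/2$. So no fair allocation exists if the regions use $(1+\varepsilon)v^*$, or if they use $\hat v$.
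\end{example}

\begin{example}\label{ex:gap}
Take two regions with $s\ge3$ leaves each, $s$ red goods and $s$ blue goods. In each region, one leaf counts red goods, another counts blue goods, and the rest value nothing. Give the red goods to one region and the blue goods to the other, one good per leaf. Each region has utility $1$, which equals its agnostic estimate of the other bundle, so the allocation is M[agno]-EF1. Yet the credible utility of the other bundle, less one good, is $s-1$.
\end{example}

\section{Monotone valuations}\label{sec:monotone}

We first fix some terms for a single node. Consider $d$ agents with functions $V_c$ on bundles. We call $V_c$ \emph{append-monotone} if $V_c(B+g)\ge V_c(B)$ for all $B$ and $g\notin B$. In a local allocation, $h_c$ denotes the value of agent $c$ for her own lot, and the \emph{welfare} is $\sum_c h_c$. The allocation is \emph{EF1} if, for each $c$, every lot is worth at most $h_c$ to her after at most one good is removed. It is \emph{settled} if $h_c\ge V_c(B^-)$ for every agent $c$ and every lot $B$. A settled allocation is EF1.

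An \emph{extension step} with a good $g$ is one iteration of the algorithm of Lipton et al.\ \cite{Lipton}. Rotate the lots along envy cycles until no cycle is left. Some lot is then envied by nobody, and $g$ is appended to it. Each rotation strictly improves the agents involved, so there are at most $d^2$ rotations. Here and below, ties are broken by fixed rules.

\begin{lemma}[After \cite{Lipton}]\label{lem:ext}
If all $V_c$ are append-monotone, an extension step decreases no $h_c$. It preserves EF1, and it preserves being settled.
\end{lemma}

\begin{proof}
Neither rotating nor appending lowers any $h_c$, so the conditions on the unchanged lots persist. The new lot is $B+g$, where $V_c(B)\le h_c$ for every $c$. \qed
\end{proof}

\subsection{Multilevel envy-cycle elimination}

The mechanism \emph{Multilevel Envy-Cycle Elimination} (MECE) is defined from the leaves upwards. On receiving $S$, node $i$ starts with empty lots and performs one extension step for each good of $S$, in order. It uses the children's realized utilities $V_c=r_c$.

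These utilities need not be monotone. Suppose that two additive leaves value $(g_1,g_2)$ at $(1,10)$ and $(1,1)$, and that ties favor the first leaf. Their parent realizes $10$ from $(g_2)$ and only $2$ from $(g_1,g_2)$. However, the rule needs only append-monotonicity from the children, and it passes this property on to the parent. The same observation removes the cost of the nested hypothetical allocations: each one can be resumed instead of recomputed.

\begin{theorem}\label{thm:mece}
For every monotone instance with equal sibling weights, MECE is M[real]-EF1. Its allocation of $\items$ can be computed in time polynomial in $n$ and $m$, with $m$ queries to each $u_x$ and $m+1$ queries to each $\varphi_i$.
\end{theorem}

\begin{proof}
We show by induction from the leaves that every $r_i$ is append-monotone. For a leaf, $r_i=u_i$. Let $i$ be internal. Its run on $S+g$ is its run on $S$ followed by one extension step. By the induction hypothesis and Lemma~\ref{lem:ext}, this step lowers no child's realized utility. Since $\varphi_i$ is nondecreasing, $r_i(S+g)\ge r_i(S)$.

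The empty local allocation is settled. By Lemma~\ref{lem:ext}, every rule therefore returns a settled allocation on every bundle. A child $c$ that receives $B$ ends with utility exactly $r_c(B)$, so MECE is M[real]-EF1.

For the running time, define a \emph{record} $Z_i(S)$ that stores $S$ and $r_i(S)$. If $i$ is internal, it also stores the lots $B_1,\dots,B_{d_i}$ returned on $S$, their holders, and a pointer $Z[c,\ell]$ to $Z_c(B_\ell)$ for every child $c$ and \emph{every} lot $\ell$. Records are never modified once built, so they can be shared. The $n$ records $Z_i(\emptyset)$ are built from the leaves upwards, with one query to each $\varphi_i$.

Algorithm~\ref{alg:add} turns $Z_i(S)$ into $Z_i(S+g)$. Indeed, the rotations need only the values $r_c(B_\ell)$, which are already stored. Exactly one lot then changes, and it changes by appending $g$. By induction, the recursive calls return the correct records for that lot.

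The algorithm makes one recursive call per child. A call at the root therefore visits every node once, with one query and polynomial work at each. After $m$ such calls we have $Z_1(\items)$. The allocation is read off by following, for each child, the pointer of the lot that it holds. \qed
\end{proof}

\begin{algorithm}[t]\small
\caption{$\textsc{Add}(i,Z,g)$}\label{alg:add}
\begin{algorithmic}[1]
\State \textbf{Input:} a node $i$, its record $Z=Z_i(S)$, and a good $g\notin S$
\State \textbf{Output:} the record $Z_i(S+g)$
\If{$i$ is a leaf}
  \State \Return a new record with bundle $S+g$ and value $u_i(S+g)$
\EndIf
\State $Z'\gets$ a copy of $Z$ \Comment{copy the pointers, not their targets}
\State Rotate the lots of $Z'$ along envy cycles until none is left
\State $\ell\gets$ the first lot that no child envies
\For{$c\in\children(i)$}
  \State $Z'[c,\ell]\gets\textsc{Add}(c,Z[c,\ell],g)$
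\EndFor
\State In $Z'$, append $g$ to the bundle and to lot $\ell$, and recompute the value with $\varphi_i$
\State \Return $Z'$
\end{algorithmic}
\end{algorithm}

\begin{remark}
MECE never reorders goods. If $\items$ is listed by index, then so is every actual or hypothetical bundle, and $r_i$ may be viewed as an ordinary set function.
\end{remark}

\subsection{Existence of M[cred]-EF1 allocations}

\begin{theorem}\label{thm:cred}
Every monotone instance with equal sibling weights has an M[cred]-EF1 allocation. Moreover, each $v_i^*$ is a monotone set function, and there is an M[real]-EF1 mechanism with $r_i=v_i^*$ for all $i$.
\end{theorem}

\begin{proof}
We prove all the claims for each subtree $\tree_i$ and each bundle $S$, by induction from the leaves, where they are immediate. Let $i$ be internal and put $V_c=v_c^*$ for its children. These functions are monotone, so Lemma~\ref{lem:ext} gives an EF1 local allocation of $S$. Let the rule of $i$ choose, among the EF1 local allocations $A$ of $S$, one that maximizes
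\begin{equation}\label{eq:obj}
\varphi_i\bigl(S,(v_c^*(A_c))_{c\in\children(i)}\bigr).
\end{equation}
Let $F(S)$ be this maximum. It does not depend on the order of $S$.

Continue $A$ with the children's mechanisms. Each child $c$ then obtains $v_c^*(A_c)$, through an allocation that is M[cred]-EF1 in $\tree_c$. The result is M[cred]-EF1 in $\tree_i$ and gives $i$ utility $F(S)$.

Conversely, let $\pi\in\Pi_i(S)$ be M[cred]-EF1. Then $v_c(\pi)\le v_c^*(\pi(c))$ for each child $c$, by Definition~\ref{def:cred}. Hence the local allocation of $\pi$ at $i$ is EF1 for the functions $v_c^*$, and $v_i(\pi)\le F(S)$. This proves $r_i=v_i^*=F$.

Finally, apply an extension step with a new good $g$ to $A$. By Lemma~\ref{lem:ext}, the result is an EF1 local allocation of $S+g$ in which no child is worse off. So $F(S+g)\ge F(S)$. \qed
\end{proof}

Under this mechanism, no node can do better with a different fair division of its own bundle either. Evaluating $v_i^*$ is NP-hard, however, since it includes maximizing the welfare of an EF1 allocation among additive agents \cite{AzizHuang}.

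\section{Subadditive valuations}\label{sec:subadditive}

Absence of envy in realized utilities would mean little if the rules made poor use of every bundle. We now show that they can realize at least the agnostic estimate, at every node and on every bundle. By Example~\ref{ex:tight}, no larger multiple of that estimate is possible.

\subsection{A local welfare guarantee}

Credible utilities are not subadditive in general. If two additive leaves value $(g_1,g_2,g_3)$ at $(10,10,0)$ and $(1,1,1)$, their parent has credible utility $11$ for $\{g_1,g_2\}$, $1$ for $\{g_3\}$, and $21$ for all three goods. An induction over the tree must therefore control envy for one family of functions and welfare against another.

\begin{lemma}\label{lem:local}
Let $d$ agents have append-monotone functions $V_c$, and let $f_c\le V_c$ be subadditive set functions. Every bundle $S$ has a settled local allocation with welfare at least $\frac1d\sum_c f_c(S)$.
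\end{lemma}

For additive $V_c$, an EF1 allocation with this welfare follows from \cite{Brustle}, where the allocation maximizes welfare among all reassignments of its lots. Such an allocation need not exist for submodular valuations \cite{Panchapakesan}. For subadditive $V_c=f_c$, half of the bound is obtained in \cite{Barman}. Our proof keeps the assignment of lots optimal for as long as possible. It then accounts for the leftover goods using a different partition for each agent.

\begin{proof}
We work with a local allocation of some of the goods of $S$; the others form the \emph{pool}. The allocation is \emph{priced} if it comes with numbers $p_\ell\ge0$ for the lots and $q_c$ for the agents such that
\begin{itemize}
\item[(a)] $h_c=q_c+p_\ell$ whenever $c$ holds lot $\ell$;
\item[(b)] $V_c(B_\ell^-)\le q_c$ for all $c$ and $\ell$.
\end{itemize}
It is \emph{stable} if, in addition,
\begin{itemize}
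\item[(c)] $V_c(B_\ell)\le q_c+p_\ell$ for all $c$ and $\ell$.
\end{itemize}
A priced allocation is settled, and its welfare is $\sum_cq_c+\sum_\ell p_\ell$. The empty allocation is stable, with $p_\ell=0$ and $q_c=V_c(\emptyset)$.

\smallskip
\noindent\emph{Step 1: sources.} In a stable allocation, draw an arc from $c$ to $c'$ if (c) is an equality for $c$ and the lot of $c'$. Call an agent a \emph{source} if her lot has price zero. We arrange that every agent can be reached from a source.

Suppose that the set $U$ of unreachable agents is nonempty. Their lots have positive prices, and no arc enters $U$. Lower these prices and raise $q_c$ for $c\in U$, all at the same rate, until a price reaches zero or an arc enters $U$. This preserves (a)--(c) and the arcs between agents outside $U$, so $U$ shrinks. After at most $d$ rounds it is empty.

Fix a spanning forest of arcs, directed away from its roots, whose roots are exactly the sources. For a source $s$, let $B(s)$ be her lot. For a pool good $z$, define
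\[
E_c(s,z)=V_c(B(s)+z)-q_c .
\]
The \emph{champion} of $(s,z)$ is an agent $c$ who maximizes $E_c(s,z)$. This maximum is nonnegative, because $V_s(B(s)+z)\ge V_s(B(s))=q_s$.

\smallskip
\noindent\emph{Step 2: trades.} Take distinct sources $s_1,\dots,s_t$, distinct pool goods $z_1,\dots,z_t$, and agents $c_1,\dots,c_t$. Suppose that $c_a$ lies in the tree of $s_{a+1}$, with indices modulo $t$, and that $E_{c_a}(s_a,z_a)\ge0$ for each $a$. The corresponding \emph{trade} does the following for all $a$ at once:
\begin{itemize}
\item it appends $z_a$ to $B(s_a)$, sets the price of this lot to $E_{c_a}(s_a,z_a)$, and gives it to $c_a$;
\item every agent other than $c_a$ on the forest path from $s_{a+1}$ to $c_a$ takes the lot of the next agent on that path.
\end{itemize}
The paths lie in different trees, so each agent again holds exactly one lot. Keep all $q_c$ unchanged. Condition (a) holds by the definition of the arcs and of the new prices. Condition (b) holds for the new lots because $B(s_a)$ had price zero, so (c) gave $V_c(B(s_a))\le q_c$ for every $c$.

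The result is therefore priced, and its welfare is larger by $\sum_aE_{c_a}(s_a,z_a)$. If each $c_a$ is the champion of $(s_a,z_a)$, then (c) also holds, and the result is stable.

\smallskip
\noindent\emph{Step 3: reducing the pool.} List the pool as $z_1,\dots,z_k$. The \emph{walk} from a source $s_1$ is the sequence $s_1,\dots,s_{k+1}$ in which $s_{a+1}$ is the root of the tree containing the champion of $(s_a,z_a)$.

If some walk repeats a source, then its first cycle defines a trade among champions. Perform this trade and return to Step~1. The allocation stays stable and the pool shrinks. Eventually no walk repeats a source, and we call the allocation \emph{blocked}. In particular, $k\le d-1$ at this point.

\smallskip
\noindent\emph{Step 4: completion.} For each agent $c$, take the walk $s_1,\dots,s_{k+1}$ that starts at the root of her own tree, and put
\[
K_c=\sum_{a=1}^kE_c(s_a,z_a).
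\]
The sources of this walk are distinct. Appending $z_a$ to $B(s_a)$ for every $a\le k$ would give a partition of $S$ into $d$ lots. Agent $c$ values each enlarged lot at $q_c+E_c(s_a,z_a)$, and each other lot $\ell$ at no more than $q_c+p_\ell$. Since $f_c$ is subadditive and $f_c\le V_c$,
\[
f_c(S)\le d\,q_c+\sum_\ell p_\ell+K_c .
\]
Averaging over the agents gives
\begin{equation}\label{eq:deficit}
\frac1d\sum_cf_c(S)\le\sum_cq_c+\sum_\ell p_\ell+\max_cK_c .
\end{equation}

Let $c$ attain the maximum. If $K_c\le0$, the welfare is already large enough. Otherwise, consider the walk of $c$, and let $t$ be the last index with $E_c(s_t,z_t)\ge0$. For $a<t$, let $c_a$ be the champion of $(s_a,z_a)$, and put $c_t=c$. Since $c$ lies in the tree of $s_1$, these choices define a trade. It raises the welfare by
\[
\sum_{a=1}^tE_{c_a}(s_a,z_a)\ \ge\ \sum_{a=1}^tE_c(s_a,z_a)\ \ge\ K_c .
\]

In both cases we have a priced, and hence settled, allocation whose welfare is at least the right-hand side of \eqref{eq:deficit}. Place the remaining pool goods by extension steps. By Lemma~\ref{lem:ext}, the allocation stays settled and its welfare does not decrease. \qed
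\end{proof}

\subsection{Relations among the notions}

\begin{theorem}\label{thm:chain}
In every subadditive instance with equal sibling weights, $\hat v_i\ge v_i^*\ge\ag_i\ge\check v_i$ for every node $i$. Consequently,
\[
\text{M[opt]-EF1}\ \Rightarrow\ \text{M[cred]-EF1}\ \Rightarrow\ \text{M[agno]-EF1}\ \Rightarrow\ \text{M[pess]-EF1}.
\]
\end{theorem}

\begin{proof}
The first inequality holds by definition. For the last, note that all of $S$ can be given to any one leaf, and that the shares of the leaves sum to one. So $\check v_i(S)\le\min_{x\in\leaves(i)}u_x(S)\le\ag_i(S)$.

We prove $v_i^*\ge\ag_i$ by induction. Equality holds at the leaves. At an internal node $i$, apply Lemma~\ref{lem:local} with $f_c=\ag_c$ and $V_c=v_c^*$, which is monotone by Theorem~\ref{thm:cred}. By \eqref{eq:avg}, we obtain an EF1 local allocation of welfare at least $\ag_i(S)$. Since $v_i^*(S)$ is the maximum of \eqref{eq:obj} over EF1 local allocations, the claim follows. \qed
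\end{proof}

The first implication is strict by Example~\ref{ex:tight} and Theorem~\ref{thm:cred}. The second is strict by Example~\ref{ex:gap}.

\subsection{Computing allocations that satisfy both notions}

An M[real]-EF1 mechanism with $r_i\ge\ag_i$ for all $i$ also returns M[agno]-EF1 allocations. Theorems~\ref{thm:cred} and~\ref{thm:chain} give such a mechanism, but not an efficient one. MECE misses the bound by at most one good per leaf.

\begin{proposition}
In a subadditive instance with equal sibling weights, let $b_x=\max_{g\in\items}u_x(\{g\})$. Under MECE,
\[
r_i(S)\ge\ag_i(S)-\sum_{x\in\leaves(i)}(1-W(x,i))\,b_x .
\]
\end{proposition}

\begin{proof}
This is an equality at the leaves. Suppose that it holds for each child $c$ of $i$. For the lot $B$ that $c$ holds, $h_c\ge\ag_c(B)-\sum_{x\in\leaves(c)}(1-W(x,c))b_x$. For any other lot $B$, subadditivity gives $h_c\ge r_c(B^-)\ge\ag_c(B)-\sum_{x\in\leaves(c)}b_x$. Averaging over the $d_i$ lots yields
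\[
h_c\ge\frac{\ag_c(S)}{d_i}-\sum_{x\in\leaves(c)}\Bigl(1-\frac{W(x,c)}{d_i}\Bigr)b_x .
\]
Now sum over $c$. \qed
\end{proof}

To remove the loss, we run the proof of Lemma~\ref{lem:local} one good at a time. Its completion step may give less welfare on a longer list, which would break the rule one level up. We therefore keep a second candidate that restores append-monotonicity.

\begin{theorem}\label{thm:both}
Every subadditive instance with equal sibling weights has an M[real]-EF1 mechanism with $r_i\ge\ag_i$ for all $i$. Its allocation of $\items$ can be computed with at most $m/W(x,1)^3$ queries to each leaf $x$, in time polynomial in $n$, $m$ and $1/\min_xW(x,1)$. In particular, the time is polynomial when all leaves have the same share.
\end{theorem}

\begin{proof}
We construct the rules from the leaves upwards, maintaining that each $r_i$ is append-monotone and at least $\ag_i$. A node with one child forwards its bundle. Let $i$ have $d\ge2$ children, and put $V_c=r_c$ and $f_c=\ag_c$.

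The rule reads its bundle in order. It maintains a blocked stable allocation with its pool, called the \emph{core}, and a settled allocation of all goods read so far, called the \emph{output}. Both start empty. When a good $g$ arrives, the rule does the following.
\begin{enumerate}
\item It adds $g$ to the pool and runs Steps~1--3 of Lemma~\ref{lem:local} until the core is blocked again.
\item It applies Step~4 to a copy of the core, which gives a first candidate.
\item It applies an extension step with $g$ to the previous output, which gives a second candidate.
\item It takes the candidate of larger welfare as the new output.
\end{enumerate}
Both candidates are settled, so the mechanism is M[real]-EF1. The first ensures $r_i(S+g)\ge\ag_i(S+g)$, by \eqref{eq:avg}. The second ensures $r_i(S+g)\ge r_i(S)$. Since $r_i(\emptyset)=0=\ag_i(\emptyset)$, the induction is complete.

We implement the rules with shared records, as in Theorem~\ref{thm:mece}. A record now contains the core and the output, with pointers to each child's records for the lots of both. Every new value that the rule needs has the form $r_c(B+z)$, where the record of $c$ for $B$ is available. It therefore costs one recursive call to $c$.

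We count these calls for one arrival and one child. The pool has at most $d$ goods once $g$ is added, so evaluating every lot of the core with every pool good takes at most $d^2$ calls. Whenever a good leaves the pool in Step~3, the enlarged lot is evaluated with the goods that remain. This takes at most $d(d-1)/2$ calls in total. The trade in Step~4 uses values that are already known. The extension steps of the two candidates take at most $(d-1)+1$ calls. The total is at most
\[
d^2+\frac{d(d-1)}2+d\le d^3 .
\]
Multiplying along the path from the root, node $k$ receives at most $m/W(k,1)^3$ calls. Each does polynomial local work, and a call to a leaf makes one query. \qed
\end{proof}

All leaves have the same share whenever siblings have equally many leaves below them. These are the trees on which the leaf-count weights of \cite{LucetAdd} are equal among siblings. On a comb, by contrast, the smallest share is exponentially small. For binary trees we avoid this cost by passing down contiguous sublists, using the lumpy ties of Bil\`o et al.\ \cite{Bilo}.

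\begin{theorem}\label{thm:binary}
Consider a subadditive instance with equal sibling weights in which every node has at most two children. There is an M[real]-EF1 mechanism with $r_i\ge\ag_i$ for all $i$ whose allocation of $\items$ can be computed with $O(nm^3)$ operations and queries.
\end{theorem}

\begin{proof}
We again proceed upwards, and a node with one child forwards its bundle. Let $i$ have two children, each with $r_c\ge\ag_c$ and $r_c(\emptyset)=0$. Consider the cuts of $S$ into a prefix $P$ and a suffix $Q$.

Suppose that, at some cut, one child weakly prefers $P$ and the other weakly prefers $Q$. Allocate accordingly. There is no envy, and child $c$ gets at least $(r_c(P)+r_c(Q))/2\ge\ag_c(S)/2$. The welfare is at least $\ag_i(S)$.

Otherwise, both children strictly prefer the same side at every cut. This side is the suffix when the prefix is empty, and the prefix when the suffix is empty. So we can write $S=PgQ$, where $g$ is a single good and
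\[
r_c(gQ)>r_c(P),\qquad r_c(Pg)>r_c(Q)\qquad\text{for both children }c .
\]
For each child, form the allocation in which it chooses the better of $P$ and $Q$, and its sibling takes the rest. Both allocations are EF1: the chooser has no envy once $g$ is removed, and the sibling has none at all.

Across the two allocations, child $c$ receives $\max\{r_c(P),r_c(Q)\}$ once, and $r_c(Pg)$ or $r_c(gQ)$ once. These two values add up to at least $\ag_c(S)$. Hence the better allocation has welfare at least $\ag_i(S)$, and the rule returns it.

This rule evaluates only contiguous sublists of its input. The list $\items$ has $O(m^2)$ such sublists. We tabulate the rule and $r_i$ on all of them, from the leaves upwards, with $O(m)$ operations per entry. \qed
\end{proof}

\section{Unequal weights}\label{sec:weights}

Now give each node a weight $w_j>0$. Following \cite{LucetAdd}, replace the inequality $v_j(\pi)\ge e_j(B)$ by
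\[
\frac{v_j(\pi)}{w_j}\ge\alpha\,\frac{e_j(B)}{w_k},
\]
where $\alpha\in(0,1]$. With $e=r$, this defines \emph{$\alpha$-M[real]-WEF1} mechanisms.

\begin{theorem}\label{thm:weights}
For every $\alpha\in(0,1]$, there is a weighted instance with five nodes, utilitarian internal nodes and additive leaves on which no mechanism is $\alpha$-M[real]-WEF1.
\end{theorem}

\begin{proof}
Take $K>8/\alpha^3$ and $m=\lfloor2K/\alpha\rfloor+4$, so that $m\le6K/\alpha$. The root has children $2$ and $3$, and node $2$ has children $4$ and $5$. Let $w_2=w_5=K$ and $w_3=w_4=1$. Let $u_3(S)=u_4(S)=|S|$ and $u_5(S)=|S|/m$. Suppose that such a mechanism exists.

If node $2$ receives at least two goods, then the condition for leaf $4$ forces it to give that leaf at least one. Hence $r_2(S)\ge1$ whenever $|S|\ge2$. On any bundle, the condition for leaf $5$ allows leaf $4$ at most $1+m/(\alpha K)\le1+6/\alpha^2$ goods. Since $u_5\le1$, we get $r_2(S)\le8/\alpha^2$ for every $S$.

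Let $\pi=\mu_1(\items)$. If leaf $3$ had at most two goods, its condition would give $2\ge\alpha(m-3)/K>2$. So it has at least three, and at least two remain after a removal. The condition for node $2$ then gives $r_2(\pi(2))/K\ge\alpha$. Thus $K\le8/\alpha^3$, a contradiction. \qed
\end{proof}

\begin{remark}
Arbitrary weights can be allowed at a node whose children are all additive leaves. With fixed tie-breaking, weighted round robin is WEF1 \cite{WEF}, and adding a good hurts none of its agents \cite{Picking}. Such a node therefore has a monotone realized utility, and MECE can treat it as a leaf.
\end{remark}

\section{Conclusion}

With equal sibling weights, EF1 can be required at every level of a hierarchy for the utilities that nodes would actually obtain. Monotonicity of the preferences suffices, and the depth does not affect the number of queries to a leaf. EF1 remains achievable when nodes may appeal to any fair allocation of a sibling's bundle. For utilitarian nodes and subadditive leaves, this requirement is stronger than the agnostic one.

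Three questions remain. First, we do not know whether the guarantee of Theorem~\ref{thm:both} can be reached in polynomial time on every tree. Second, our comparisons are between siblings only, and we make no claim of Pareto optimality. It would be interesting to know which guarantees for individual leaves, in the spirit of \cite{Scarlett}, can be added. Third, the obstruction in Theorem~\ref{thm:weights} comes from dividing a saturated realized utility by a large weight. A weighted theory without estimates will need another way to compare nodes of different entitlements.

\begin{thebibliography}{99}

\bibitem{AzizHuang} Aziz, H., Huang, X., Mattei, N., Segal-Halevi, E.: Computing welfare-maximizing fair allocations of indivisible goods. European Journal of Operational Research (2023)

\bibitem{Barman} Barman, S., Bhaskar, U., Shah, N.: Optimal bounds on the price of fairness for indivisible goods. In: WINE (2020)

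\bibitem{Bilo} Bil\`o, V., Caragiannis, I., Flammini, M., Igarashi, A., Monaco, G., Peters, D., Vinci, C., Zwicker, W.S.: Almost envy-free allocations with connected bundles. Games and Economic Behavior (2022)

\bibitem{Brustle} Brustle, J., Dippel, J., Narayan, V.V., Suzuki, M., Vetta, A.: One dollar each eliminates envy. In: EC (2020)

\bibitem{WEF} Chakraborty, M., Igarashi, A., Suksompong, W., Zick, Y.: Weighted envy-freeness in indivisible item allocation. ACM Transactions on Economics and Computation (2021)

\bibitem{Picking} Chakraborty, M., Schmidt-Kraepelin, U., Suksompong, W.: Picking sequences and monotonicity in weighted fair division. Artificial Intelligence (2021)

\bibitem{Rainbow} Chaudhury, B.R., Garg, J., Mehlhorn, K., Mehta, R., Misra, P.: Improving EFX guarantees through rainbow cycle number. In: EC (2021)

\bibitem{Charity} Chaudhury, B.R., Kavitha, T., Mehlhorn, K., Sgouritsa, A.: A little charity guarantees almost envy-freeness. SIAM Journal on Computing (2021)

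\bibitem{Deligkas} Deligkas, A., Fasoulakis, M., Ioannidis, S.D., Mancho, A., Markakis, E.: Delegated fair division. arXiv:2607.27743 (2026)

\bibitem{Driscoll} Driscoll, J.R., Sarnak, N., Sleator, D.D., Tarjan, R.E.: Making data structures persistent. Journal of Computer and System Sciences (1989)

\bibitem{Halpern} Halpern, D., Shah, N.: Fair division with subsidy. In: SAGT (2019)

\bibitem{Lipton} Lipton, R.J., Markakis, E., Mossel, E., Saberi, A.: On approximately fair allocations of indivisible goods. In: EC (2004)

\bibitem{LucetAdd} Lucet, M., Benabbou, N., Beynier, A., Maudet, N.: Multilevel fair allocation under additive preferences. arXiv:2608.24400 (2026)

\bibitem{LucetMRF} Lucet, M., Benabbou, N., Beynier, A., Maudet, N.: Multilevel fair allocation with matroid-rank preferences. arXiv:2512.24105

\bibitem{Panchapakesan} Panchapakesan, S., Vaish, R.: Best-of-both-worlds fair division via subsidies. arXiv:2610.14994 (2026)

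\bibitem{Ray} Ray, D.: Credible coalitions and the core. International Journal of Game Theory (1989)

\bibitem{Scarlett} Scarlett, J., Teh, N., Zick, Y.: For one and all: Individual and group fairness in the allocation of indivisible goods. arXiv:2302.06958 (2023)

\end{thebibliography}
\end{document}
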